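# Sharp limits on the gain from adaptive allocation in multi-arm cluster randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Wani and Singh (2026) derived maximin allocations for testing equality of treatment means when the arms of a cluster randomized trial differ in cluster size and intracluster correlation. This paper determines how many clusters can be saved, relative to those designs, when any test may be used and the allocation may respond to the data. Responses are normal with known covariance, and the results are first-order limits as the error probabilities $\alpha$ and $\beta$ tend to zero at comparable logarithmic rates.

For arbitrary prespecified sizes and correlations, we obtain the least worst-case expected number of clusters. When $\alpha\le\beta$, this number is never below an explicit fraction of the maximin requirement, and the fraction is attained when the arms are equally informative. For $\alpha=\beta$ it is 0.812 with three arms and 0.729 with four, and it tends to $1/4$ as the number of arms grows. The same fraction applies when cluster sizes are also optimized.

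For prespecified sizes, we then show that the optimum can be reached with a fixed total number of clusters if and only if there are two arms or an even number of equally informative arms. For the planning values of the WASH Benefits Bangladesh trial, both the expected and the fixed-total optimum lie between 59.2% and 60.1% of the maximin requirement.

## 1. Introduction

In a multi-arm cluster randomized trial (CRT), the information supplied by a cluster depends on its size and on the intracluster correlation (ICC), and both may vary between arms. Wani and Singh (2026) studied allocation for the quasi-score test (QST) of treatment homogeneity in this setting, building on Singh and Davidov (2019) and Baldi Antognini et al. (2021). Their locally optimal design uses only two arms and requires the unknown means. Their maximin (MM) design protects power whenever the range of the means is at least $\delta$, and it must sample every arm.

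The contrast between these designs suggests that a trial which learns the means as it proceeds could need fewer clusters than the MM design. Response-adaptive rules that target power-optimal allocations have been studied by Tymofyeyev et al. (2007) and Yagouti et al. (2026). Imbens et al. (2026) use adaptive sampling to raise the power of a global test against known thresholds. Our question is how much any procedure can gain while keeping the guarantee of the MM design, and how unequal ICCs affect the answer.

The general theory of sequential design goes back to Chernoff (1959) and Kiefer and Sacks (1963), and the criterion of worst-case expected sample size to Kiefer and Weiss (1957). Kaufmann et al. (2018) found, in a threshold problem, that one conclusion requires sampling a single arm while the other requires sampling all arms. A similar asymmetry drives the savings here.

Less is known when the total sample size is fixed. Adaptation does not improve the best error exponent for two simple hypotheses (Nitinawarat et al., 2013). For composite problems, Komiyama et al. (2022) give variational bounds, including bounds based on time-varying data. Degenne (2023) shows that the best static exponents need not be simultaneously attainable.

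We obtain three results for normal responses with known covariance, in the limit of small error probabilities.

1. We find the least worst-case expected number of clusters for arbitrary ICCs and prespecified cluster sizes.
2. For $\alpha\le\beta$, we minimize its ratio to the MM requirement over all such configurations. This gives the exact limit on improving the designs of Wani and Singh, for every number of arms, including their joint designs for allocations and sizes.
3. For prespecified sizes, we identify all configurations in which a fixed total number of clusters achieves the same optimum. In every other configuration the usual change-of-measure bound is not attainable with a fixed total.

The first result applies the method of Chernoff and of Kiefer and Sacks. The second and third are the main contributions, and we know of no earlier versions of them.

Section 2 sets out the model. Sections 3 and 4 treat expected and fixed numbers of clusters, Section 5 gives numerical values, and Section 6 discusses limitations. Proofs are in the Appendix.

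## 2. Model formulation and design criteria

### 2.1 Model

There are $k=K+1\ge2$ arms, indexed by $\mathcal S=\{0,\dots,K\}$. Clusters are independent. In arm $\ell$, the response vector of a cluster is normal with a common mean and known covariance $\sigma^2\mathrm R(\rho_\ell)$. Put $r_\ell=\mathbf 1^{\rm T}\mathrm R(\rho_\ell)^{-1}\mathbf 1$. Under exchangeable correlation and cluster size $n_\ell$, we have $1/r_\ell=\rho_\ell+(1-\rho_\ell)/n_\ell$.

We measure responses in units of $\delta$. A cluster is then summarized by its generalized least squares mean, which is sufficient:
$$Y\sim N(\theta_\ell,v_\ell),\qquad v_\ell=\frac{\sigma^2}{\delta^2r_\ell}.$$
Write $a_\ell=\sqrt{v_\ell}$ and $A=\sum_\ell v_\ell$. The null and alternative sets are
$$\Theta_0=\{c\mathbf 1:c\in\mathbb R\},\qquad \Delta=\{\theta:\max_{i,j}|\theta_i-\theta_j|\ge1\}.$$

A *procedure* assigns cluster $t$ to an arm $\ell_t$ using earlier responses and independent randomization. It stops after $M$ clusters and accepts or rejects homogeneity. It is *valid* if it rejects with probability at most $\alpha$ on $\Theta_0$ and accepts with probability at most $\beta$ on $\Delta$.

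### 2.2 Design criteria

**Definition 1.** The *expected requirement* $m_{\rm E}$ is the infimum of $\sup_{\theta\in\mathbb R^k}\mathbb E_\theta M$ over valid procedures.

**Definition 2.** The *fixed requirement* $m_{\rm F}$ is the least $m$ such that some valid procedure always has $M\le m$.

Let $m_{\rm MM}$ be the number of clusters needed by the MM design with the QST. Then $m_{\rm E}\le m_{\rm F}\le m_{\rm MM}$.

Let $z_\alpha$ be the upper $\alpha$ point of $N(0,1)$. All limits are taken with the model fixed and
$$\alpha,\beta\to0,\qquad z_\alpha/z_\beta\to y\in(0,\infty).$$
If $\alpha\le\beta$, then $y\ge1$.

By Theorem 3.3 of Wani and Singh (2026) and its proof, the maximin noncentrality per cluster is $R^{-2}$, where
$$R=\begin{cases}\sqrt{2A},&\text{if every }v_\ell\le A/2,\\ \sqrt{v_s}+\sqrt{A-v_s},&\text{if }v_s\ge A/2.\end{cases}$$
Since $\chi^2_{d,1-\alpha}\sim z_\alpha^2$ for fixed $d$, it follows that
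$$m_{\rm MM}\sim(1+y)^2R^2z_\beta^2.\tag{1}$$

Changing the test alone cannot improve (1). Any prespecified allocation of $m$ clusters has an alternative with noncentrality at most $m/R^2$. The Neyman–Pearson lemma, applied to this alternative and its nearest null point, gives $m\ge(z_\alpha+z_\beta)^2R^2$.

## 3. Designs with a bound on the expected number of clusters

### 3.1 Prespecified cluster sizes

Let $\Pi$ be the simplex of allocation proportions. For $\pi\in\Pi$ and $x\in\mathbb R^k$, define
$$s_{ij}(\pi)=\sqrt{\frac{v_i}{\pi_i}+\frac{v_j}{\pi_j}},\qquad \Gamma(x,\pi)=\max_{i\ne j}\{x_i-x_j+s_{ij}(\pi)\},$$
with $1/0=\infty$. Put
$$G=\max_{x:\ |x_\ell|\le ya_\ell\ \forall\ell}\ \min_{\pi\in\Pi}\Gamma(x,\pi).\tag{2}$$

**Theorem 3.1.** *For all $r_0,\dots,r_K>0$, we have $m_{\rm E}\sim G^2z_\beta^2$. The maximum in (2) is attained at a point with $x_\ell=\pm ya_\ell$ for every $\ell$.*

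Thus $G$ is the largest of $2^K$ convex programs. A least favorable mean vector splits the arms into a high group and a low group, and displaces each arm in proportion to its standard deviation.

Define
$$c_k=\sqrt{\lfloor k/2\rfloor}+\sqrt{\lceil k/2\rceil},\qquad F_k(y)=\frac{(2y+c_k)^2}{2k(1+y)^2}.$$

**Theorem 3.2.** *Let $y\ge1$. For all $r_0,\dots,r_K>0$,*
$$\lim\frac{m_{\rm E}}{m_{\rm MM}}\ge F_k(y),$$
*with equality when all $r_\ell$ are equal.*

Unequal ICCs therefore never make the MM design easier to improve on than it is with equally informative arms.

### 3.2 Jointly optimized cluster sizes

Suppose that correlation is exchangeable with $0<\rho_\ell<1$. Let a procedure also choose the size of each cluster from past data. As in Wani and Singh (2026), sizes are treated as positive real numbers.

Fix an average size $\eta$. Let $m^{\rm J}_{\rm E}$ be the infimum of those $m$ for which some valid procedure uses, for every $\theta$, at most $m$ clusters and $\eta m$ individuals in expectation. Let $m^{\rm J}_{\rm MM}$ be the requirement of their joint MM design with the QST.

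**Theorem 3.3.** *Let $y\ge1$. Then $\liminf m^{\rm J}_{\rm E}/m^{\rm J}_{\rm MM}\ge F_k(y)$. If all ICCs are equal, the ratio tends to $F_k(y)$.*

## 4. Designs with a fixed number of clusters

Cluster sizes are again prespecified. For $\kappa\ge0$, put
$$V(\kappa)=\max\Big\{\sum_\ell\sqrt{v_\ell(w_\ell+\kappa w_\ell^2)}:\ 0\le w_\ell\le1,\ \sum_\ell w_\ell=2\Big\},$$
and let
$$U=\inf_{\kappa>0}V(\kappa)\sqrt{1+y^2/\kappa}.$$

**Theorem 4.1.** *We have $\limsup m_{\rm F}/z_\beta^2\le U^2$. If $k\ge3$, then $U<(1+y)R$, so that $\limsup m_{\rm F}/m_{\rm MM}<1$.*

The procedure is Algorithm 1 in the Appendix. To come within a given margin of $U$, it needs a number of stages that does not grow as $\alpha,\beta\to0$. It chooses arms by exponential weights, an idea related to the sampling rules of Degenne et al. (2019).

**Theorem 4.2.** *For every $y>0$, the following statements hold.*

**Case 1.** *If $k=2$, or if $k$ is even and all $r_\ell$ are equal, then $m_{\rm F}\sim m_{\rm E}$.*

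**Case 2.** *In every other case, $\liminf m_{\rm F}/m_{\rm E}>1$.*

**Corollary 4.2.1.** *If $k$ is even and $r_\ell=r$ for all $\ell$, then*
$$m_{\rm F}\sim\frac{\sigma^2}{r\delta^2}\big(2z_\alpha+\sqrt{2k}\,z_\beta\big)^2.$$
*Hence, for even $k$ and $y\ge1$, the fraction $F_k(y)$ is sharp also for trials with a fixed total.*

## 5. Numerical studies

### 5.1 Equally informative arms

Table 1 gives the limiting ratios to $m_{\rm MM}$, rounded to three decimals. For odd $k$, the upper bound for a fixed total exceeds the expected requirement by less than 2% in the cases shown.

**Table 1.** Limiting ratios when all $r_\ell$ are equal.

| $k$ | 3 | 4 | 5 | 6 | 7 | 10 |
|---|---|---|---|---|---|---|
| $m_{\rm E}$, $y=1$ | 0.812 | 0.729 | 0.662 | 0.622 | 0.587 | 0.524 |
| Upper bound for $m_{\rm F}$, $y=1$ | 0.825 | 0.729 | 0.666 | 0.622 | 0.589 | 0.524 |
| $m_{\rm E}$, $y=2$ | 0.762 | 0.648 | 0.567 | 0.516 | 0.474 | 0.399 |
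| Upper bound for $m_{\rm F}$, $y=2$ | 0.770 | 0.648 | 0.570 | 0.516 | 0.476 | 0.399 |

### 5.2 WASH Benefits Bangladesh trial

Wani and Singh (2026) report the planning values
$$\boldsymbol r=(5.063,\,6.387,\,4.096,\,4.478,\,5.825,\,4.580,\,6.024).$$
Take $y=1$. The ratios do not depend on $\sigma/\delta$, so set it to one. Then $R\approx1.660$. Lemma 3 in the Appendix, with $P=\{2,3,5\}$, gives $G\ge2.555$.

For an upper bound, use
$$\sqrt{v(w+\kappa w^2)}\le\lambda w+\frac{\lambda-\sqrt{\lambda^2-\kappa v}}{2\kappa},\qquad \lambda\ge\sqrt{\kappa v},$$
which follows by squaring. With $\kappa=1.85$ and $\lambda=0.71$, it gives $U\le2.572$. In the limit, both $m_{\rm E}/m_{\rm MM}$ and $m_{\rm F}/m_{\rm MM}$ therefore lie between 0.592 and 0.601.

## 6. Summary and discussion

For small error probabilities, the MM design with the QST is first-order optimal among prespecified allocations with arbitrary tests. With three or more arms, adaptation always improves on it. For $\alpha\le\beta$, the largest possible saving is the fraction $1-F_k(y)$, whatever the ICCs and whether or not cluster sizes are optimized.

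We have not determined the exact constant for $m_{\rm F}$ in Case 2 of Theorem 4.2. The limiting ratios are also not finite-sample guarantees at conventional levels such as $\alpha=0.05$. The adaptive procedures require responses from earlier stages to be available and treatment means to be stable over time. Binary responses and unknown ICCs are not covered.

## References

Arnold, B. C. and Groeneveld, R. A. (1979). Bounds on expectations of linear systematic statistics based on dependent samples. *Ann. Statist.* 7, 220–223.

Baldi Antognini, A., Frieri, R., Novelli, M. and Zagoraiou, M. (2021). Optimal designs for testing the efficacy of heterogeneous experimental groups. *Electron. J. Stat.* 15, 3217–3248.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press.

Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* 30, 755–770.

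Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*; arXiv:2303.09468.

Degenne, R., Koolen, W. M. and Ménard, P. (2019). Non-asymptotic pure exploration by solving games. *NeurIPS*; arXiv:1906.10431.

Imbens, G., Masoero, L., Rakhlin, A., Richardson, T. S. and Vijaykumar, S. (2026). Demonstration experiments. arXiv:2603.06941.

Kaufmann, E., Koolen, W. M. and Garivier, A. (2018). Sequential test for the lowest mean: from Thompson to Murphy sampling. *NeurIPS*.

Kiefer, J. and Sacks, J. (1963). Asymptotically optimum sequential inference and design. *Ann. Math. Statist.* 34, 705–750.

Kiefer, J. and Weiss, L. (1957). Some properties of generalized sequential probability ratio tests. *Ann. Math. Statist.* 28, 57–74.

Komiyama, J., Tsuchiya, T. and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.

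Nitinawarat, S., Atia, G. K. and Veeravalli, V. V. (2013). Controlled sensing for multihypothesis testing. *IEEE Trans. Automat. Control* 58, 2451–2464.

Papadatos, N. (2014). Maximizing the expected range from dependent observations under mean-variance information. arXiv:1405.6884.

Singh, S. P. and Davidov, O. (2019). On the design of experiments with ordered treatments. *J. R. Stat. Soc. B* 81, 881–900.

Tymofyeyev, Y., Rosenberger, W. F. and Hu, F. (2007). Implementing optimal allocation in sequential binary response experiments. *J. Amer. Statist. Assoc.* 102, 224–234.

Wani, M. A. and Singh, S. P. (2026). Power-optimal allocation in multi-arm cluster randomized trials. arXiv:2611.00842.

Yagouti, R., Degenne, R. and Kaufmann, E. (2026). On response-adaptive targeting strategies for multi-treatment experiments. arXiv:2606.17777.

## Appendix

### Proof of Theorem 3.1

We need two lemmas. The first is a form of the standard change-of-measure argument.

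Let $v_{(t)}$ be the variance of the $t$-th response. Let $P_\mu$ be the law of a trial in which this response is drawn from $N(\mu_t,v_{(t)})$, where $\mu_t$ may depend on the past and on $\ell_t$. Write
$$\|\mu-\theta\|^2=\sum_{t\le M}(\mu_t-\theta_{\ell_t})^2/v_{(t)}.$$

**Lemma 1.** *Fix $0<\lambda<1$ and $B<\infty$. Let $\mathcal F$ be the event that the trial stops with $\sum_{t\le M}1/v_{(t)}\le Bz_\beta^2$, and that there are $\theta^0\in\Theta_0$ and $\theta^1\in\Delta$, both in $[-B,B]^k$, with*
$$\|\mu-\theta^0\|\le\lambda z_\alpha,\qquad\|\mu-\theta^1\|\le\lambda z_\beta.$$
*For valid procedures, $P_\mu(\mathcal F)\to0$.*

*Proof.* On $\mathcal F$, changing each coordinate of $\theta$ by at most $e$ changes $\|\mu-\theta\|$ by at most $e\sqrt B z_\beta$. After increasing $\lambda$ slightly, we may therefore restrict $\theta^0$ and $\theta^1$ to fixed finite subsets of $\Theta_0$ and $\Delta$.

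Fix $\theta$, and let $E$ be an event of the stopped trial on which $\|\mu-\theta\|\le c$. The log likelihood ratio of $P_\mu$ to $P_\theta$ is
$$\tfrac12\|\mu-\theta\|^2+W,\qquad W=\sum_{t\le M}(\mu_t-\theta_{\ell_t})(Y_t-\mu_t)/v_{(t)}.$$
Stop the martingale defining $W$ just before its predictable variance would exceed $c^2$. This does not change $W$ on $E$. Chebyshev's inequality at level $c^{3/2}$ then gives
$$P_\mu(E)\le c^{-1}+e^{c^2/2+c^{3/2}}P_\theta(E).$$

For $E=\{\text{reject},\ \|\mu-\theta^0\|\le\lambda z_\alpha\}$, validity gives $P_{\theta^0}(E)\le\alpha\le e^{-z_\alpha^2/2}$. Hence $P_\mu(E)\to0$. The same argument applies to acceptance and $\theta^1$. Finitely many such events cover $\mathcal F$. ∎

**Lemma 2.** *If $\Gamma(x,\pi)\ge G$, there is $\theta\in\Delta$ with $\max_\ell|\theta_\ell-x_\ell/G|\le1$ and*
$$\sum_\ell\pi_\ell(\theta_\ell-x_\ell/G)^2/v_\ell\le\Gamma(x,\pi)^{-2}.$$

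*Proof.* Start from $x/G$. If some $\pi_i=0$, move coordinate $i$ by one unit away from another coordinate. The sum is then zero.

Otherwise, let $(i,j)$ attain $\Gamma=\Gamma(x,\pi)$, and put $D=x_i-x_j\ge0$. If $D\ge G$, no change is needed. If $D<G$, push coordinates $i$ and $j$ apart by a total of $1-D/G$, divided in the ratio $v_i/\pi_i:v_j/\pi_j$. The sum equals $(1-D/G)^2/s_{ij}^2$, and $s_{ij}=\Gamma-D\ge\Gamma(1-D/G)$. ∎

We now prove the theorem. Each $s_{ij}$ is the Euclidean norm of two positive strictly convex functions, so it is strictly convex in $(\pi_i,\pi_j)$. Hence $\Gamma$ is jointly convex, and $\min_\pi\Gamma(x,\pi)$ is convex in $x$. Its maximum is therefore attained at a vertex $x^*$ of the box in (2).

**Part I: lower bound.** Let the true mean vector be $x^*/G$, and fix $\lambda<1$. On the event $M\le\lambda^2G^2z_\beta^2$,
$$\|\mu-0\|=y\sqrt M/G\le(\lambda+o(1))z_\alpha.$$
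Lemma 2, applied to the realized proportions, also gives a bounded $\theta\in\Delta$ with $\|\mu-\theta\|\le\sqrt M/G\le\lambda z_\beta$.

By Lemma 1, the probability of this event tends to zero. Letting $\lambda\uparrow1$ gives $\liminf m_{\rm E}/z_\beta^2\ge G^2$.

**Part II: upper bound.** Fix $g>G$ and put $n=g^2z_\beta^2$. We use three stages with separate data, rounding all sample sizes up.

Stage 1 assigns $z_\beta$ clusters to each arm and yields means $\hat\theta$. Stage 2 yields means $\bar Y$ and takes one of two forms.

(a) Suppose that $G|\hat\theta_i-\hat\theta_j|>y(a_i+a_j)$ for some pair. Divide $n$ clusters between these arms in the ratio $a_i:a_j$. Reject if
$$|\bar Y_i-\bar Y_j|\ge z_{\alpha/4}(a_i+a_j)/\sqrt n.$$

(b) Otherwise, the intervals $G\hat\theta_\ell\pm ya_\ell$ meet pairwise and so have a common point. A translate of $G\hat\theta$ then lies in the box in (2), so some $\pi$ has $\Gamma(G\hat\theta,\pi)\le G$. Assign $n\pi_\ell$ clusters to arm $\ell$. Accept if
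$$|\bar Y_i-\bar Y_j|+z_{\beta/2}\,s_{ij}(\pi)/\sqrt n\le1\quad\text{for all }i\ne j.$$

If no decision is reached, Stage 3 runs the MM design with error probabilities $\alpha/2$ and $\beta/2$.

A false rejection in (a) has conditional probability at most $\alpha/2$. A false acceptance in (b) has conditional probability at most $\beta/2$, as is seen from one pair with $\theta_i-\theta_j\ge1$. The procedure is therefore valid.

In (b) we have $\pi_\ell\ge v_\ell/G^2$. Thus all estimation errors in Stages 1 and 2 tend to zero in probability, uniformly in $\theta$. Since $g>G$ and $s_{ij}\ge a_i$, the Stage 2 criterion eventually holds at $\bar Y=\hat\theta$ with a fixed positive margin. Stage 3 therefore has probability $o(1)$ uniformly in $\theta$, and it uses $O(z_\beta^2)$ clusters.

Hence $\sup_\theta\mathbb E_\theta M\le(g^2+o(1))z_\beta^2$. Let $g\downarrow G$. ∎

### Proof of Theorem 3.2

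For nonempty $P\subset\mathcal S$, put $A_P=\sum_{i\in P}v_i$ and $T_P=\sum_{i\in P}v_i^{3/2}/A_P$. The power mean inequality gives $T_P\ge\sqrt{A_P/|P|}$.

**Lemma 3.** *For every partition of $\mathcal S$ into nonempty sets $P$ and $N$,*
$$G\ge\sqrt{A_P}+\sqrt{A_N}+y(T_P+T_N).$$

*Proof.* Take $x_\ell=ya_\ell$ on $P$ and $x_\ell=-ya_\ell$ on $N$. Given an interior $\pi$, put $p=\sum_P\pi_i$. Average $x_i-x_j+s_{ij}$ over $P\times N$ with weights $v_iv_j/(A_PA_N)$. The differences average to $y(T_P+T_N)$.

By the Cauchy–Schwarz inequality, $s_{ij}\ge\sqrt{pv_i/\pi_i}+\sqrt{(1-p)v_j/\pi_j}$. By Jensen's inequality,
$$\sum_{i\in P}\frac{v_i}{A_P}\Big(\frac{\pi_i}{pv_i}\Big)^{-1/2}\ge\sqrt{A_P},$$
and likewise for $N$. ∎

By (1) and Theorem 3.1, we must show that
$$G/R\ge(2y+c_k)/\sqrt{2k},\tag{3}$$
with equality when the $v_\ell$ are equal. Both $G$ and $R$ scale as $\sqrt A$, so assume $A=k$. Write $h=\lfloor k/2\rfloor$ and $\iota=k-2h\in\{0,1\}$.

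**Equal arms.** Here $v_\ell=1$, and Lemma 3 gives $G\ge2y+c_k$.

For the reverse inequality, take any vertex $x$. By symmetry, assume that its positive coordinates lie in a set $P$ of size $h$. Put $\pi_\ell=1/(c_k\sqrt h)$ on $P$ and $\pi_\ell=1/(c_k\sqrt{k-h})$ elsewhere.

A pair meeting $P$ has $s_{ij}\le c_k$ and $x_i-x_j\le2y$. Any other pair has $x_i=x_j$ and $s_{ij}^2\le c_k(c_k+\iota)$. Hence $G=2y+c_k$ for $y\ge1$. For even $k$, this equality holds for every $y>0$.

**Case 1: some $v_s\ge k/2$.** Lemma 3 with $P=\{s\}$ gives
$$G\ge R+y\Big(\sqrt{v_s}+\sqrt{(k-v_s)/K}\Big)\ge R\Big(1+y\,\frac{1+K^{-1/2}}2\Big).$$
Now $(1+K^{-1/2})/2\ge K^{-1/4}\ge\sqrt{2/k}$, and $c_k\le\sqrt{2k}$. This proves (3).

**Case 2: every $v_\ell<k/2$.** Here $k\ge3$ and $R=\sqrt{2k}$. Write $S=\sqrt{A_P}+\sqrt{A_N}$ and $T=T_P+T_N$. Since $y\ge1$, it suffices to find a partition with
$$T-2\ge(c_k-S)_+.\tag{4}$$

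*The partition.* Relabel the arms so that $v_1\ge\dots\ge v_k$, and put $D=\max_{j\le h}(v_{2j-1}-v_{2j})$. Split the pairs $(1,2),(3,4),\dots$ in turn, giving the larger member to the side with the smaller current sum. The two sums never differ by more than $D$.

Call the side with the larger final sum $P$ and the other side $N$. If $k$ is odd, add arm $k$ to $N$. Then $|P|=h$, and $d=A_P-A_N$ satisfies
$$-\iota v_k\le d\le D-\iota v_k.$$

Define
$$\psi(v)=v^{3/2}-1-\tfrac32(v-1)=\omega(\sqrt v)\,(v-1)^2,\qquad\omega(u)=\frac{u+1/2}{(u+1)^2}.$$
The function $\omega$ is positive and decreasing on $[0,\infty)$. Since $\sum_P(v_i-1)=(d+\iota)/2=-\sum_N(v_i-1)$,
$$T-2=\frac{\sum_P\psi(v_i)}{A_P}+\frac{\sum_N\psi(v_i)}{A_N}-\frac{d(d+\iota)}{4A_PA_N}.\tag{5}$$

If $d\le0$, then $-\iota\le d\le0$. So $T\ge2$ and $S\ge c_k$, which gives (4). This covers $k=3$, where $d=2v_1-3<0$.

*Reduction for $d>0$.* Let $k\ge4$, $t=d/k$ and $b=\sqrt{k/2}$. Then
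$$(c_k-S)_+\le\sqrt{2k}-S=b\,t^2\varphi(t),\qquad\varphi(t)=\frac{2-\sqrt{1+t}-\sqrt{1-t}}{t^2}.$$
The power series of $\varphi$ shows that it is increasing. Multiplying (5) by $kA_P$ and using $A_N\le A_P$, we see that (4) follows from
$$k\sum_i\psi(v_i)\ge\frac{d(d+\iota)}{2(1-t)}+\frac{(1+t)\varphi(t)}2\,b\,d^2.\tag{6}$$

*The right side of (6).* Always $t\le v_1/k\le1/2$, so the right side is at most
$$d(d+\iota)+0.205\,b\,d^2.$$
For $k=4$ or $5$ we have $t\le1/3$. Indeed, if $D=v_3-v_4$, then $d\le v_3\le k/3$. If $D=v_1-v_2$, then $3v_2\ge k-v_1-\iota v_k$ gives $d\le(4v_1-k)/3\le k/3$. For these $k$, the right side is at most
$$0.75\,d(d+\iota)+0.173\,b\,d^2.$$

*The left side of (6).* Put $\nu=1-1/(2h)$ and $Z=d^2+\iota\min(d,1)$. The ordered list $v_1,\dots,v_{2h}$ has a gap of size $D$, so its sum of squares about any point is at least $\nu D^2$. Hence
$$\sum_i(v_i-1)^2\ge\nu\{(d+\iota v_k)^2+\iota(1-v_k)^2\}\ge\nu Z.$$
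The left side of (6) is thus at least $k\nu\,\omega(b)Z$. Also $d^2\le Z$ and $d(d+\iota)\le(1+0.21\iota)Z$.

It remains to compare the coefficients of $Z$.

- For $k\ge7$, we have $k\nu\ge2b^2-7/6$. The ratio $(2b^2-7/6)/(b+1)^2$ increases with $b$ and exceeds 0.7 at $b^2=3.5$. So $k\nu\,\omega(b)\ge0.7(b+1/2)>1.21+0.205b$.
- For $k=6$, we have $5\omega(b)>1.49>1+0.205b$.
- For $k=5$, the bound $d\le5/3$ gives $d^2\le0.74Z$. Moreover, $3.75\,\omega(b)>1.17>0.75(1.21)+0.173(0.74)b$.
- For $k=4$, we have $1-v_4\ge D/4\ge d/4$, and for this arm $\omega(b)$ may be replaced by $\omega(1)$. The coefficient on the left becomes $3\omega(b)+\{\omega(1)-\omega(b)\}/4>0.996$, whereas $0.75+0.173b<0.995$.

This proves (6), and with it the theorem. ∎

### Proof of Theorem 3.3

The common factor $\sigma^2/\delta^2$ cancels from the ratio, so we omit it. Let $H$ have entries
$$H_{ij}=\sqrt{\rho_i\rho_j}+\eta^{-1}\sqrt{(1-\rho_i)(1-\rho_j)}.$$
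Write $R_{\rm J}^{-2}$ for the joint maximin noncentrality per cluster. Theorem 3.5 of Wani and Singh (2026) and its proof supply a positive vector $b$ of one of two kinds.

1. $Hb=\Lambda b$, $\sum b_\ell^2=1$ and every $b_\ell^2\le1/2$. In this case $R_{\rm J}^2=2\Lambda$.
2. $b_s=1=\sum_{\ell\ne s}b_\ell^2$, $(Hb)_s=\tau$ and $(Hb)_\ell=zb_\ell$ for $\ell\ne s$, where $\tau>z>0$. In this case $R_{\rm J}^2=\tau+z$.

Put
$$p_1=\frac{(\sum_\ell b_\ell\sqrt{\rho_\ell})^2}{b^{\rm T}Hb},\qquad p_2=\frac{(\sum_\ell b_\ell\sqrt{1-\rho_\ell})^2}{\eta^2\,b^{\rm T}Hb},$$
so that $p_1+\eta p_2=1$. Charge $p_1+p_2n$ for a cluster of size $n$. A procedure obeying both budgets has expected total charge at most $m$.

By the Cauchy–Schwarz inequality,
$$(p_1+p_2n)\Big(\rho_\ell+\frac{1-\rho_\ell}n\Big)\ge\Big(\sqrt{p_1\rho_\ell}+\sqrt{p_2(1-\rho_\ell)}\Big)^2=\frac{(Hb)_\ell^2}{b^{\rm T}Hb}=:\tilde v_\ell.$$
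Thus $1/v_{(t)}$ is at most the charge of cluster $t$ divided by $\tilde v_{\ell_t}$.

Part I of the proof of Theorem 3.1 now applies with $\tilde v$ in place of $v$, total charge in place of $M$, and shares of the charge in place of the realized proportions. It gives $\liminf m^{\rm J}_{\rm E}/z_\beta^2\ge G(\tilde v)^2$.

For the first kind of $b$, we have $\tilde v_\ell=\Lambda b_\ell^2$. For the second, $\tilde v_s=\tau^2/(\tau+z)$, and the remaining $\tilde v_\ell$ sum to $z^2/(\tau+z)$. In both cases $R(\tilde v)=R_{\rm J}$. The lower bound follows from (3) and the analogue of (1).

With equal ICCs, the joint MM design uses size $\eta$ in every arm. Keeping that size and applying the equality in Theorem 3.2 attains the bound. ∎

### Proof of Theorem 4.1

The following inequality is related to the bounds on an expected range of Arnold and Groeneveld (1979) and Papadatos (2014).

**Lemma 4.** *Let $\theta$ be a random vector taking finitely many values in $\Delta$, and let $c\in\mathbb R$. For some arm $\ell$,*
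$$\frac1{v_\ell}\Big\{\operatorname{Var}\theta_\ell+\frac{(\mathbb E\theta_\ell-c)^2}{1+\kappa}\Big\}\ge V(\kappa)^{-2}.$$

*Proof.* Let $\xi$ equal $1$ at one largest coordinate of $\theta$, $-1$ at one smallest coordinate, and $0$ elsewhere. Put $w_\ell=\mathbb E\xi_\ell^2$. Then $|\mathbb E\xi_\ell|\le w_\ell\le1$ and $\sum w_\ell=2$. By the Cauchy–Schwarz inequality,
$$1\le\sum_\ell\big\{\operatorname{Cov}(\xi_\ell,\theta_\ell)+\mathbb E\xi_\ell\,(\mathbb E\theta_\ell-c)\big\}\le\sum_\ell\sqrt{w_\ell+\kappa(\mathbb E\xi_\ell)^2}\,\sqrt{\operatorname{Var}\theta_\ell+\frac{(\mathbb E\theta_\ell-c)^2}{1+\kappa}}.$$
The claim follows from the definition of $V$. ∎

Fix $\kappa>0$, $\zeta>0$ and $g>V(\kappa)\sqrt{1+y^2/\kappa}$. Choose an integer $B\ge3(1+y)\sqrt{\max_\ell v_\ell/\zeta}$, and put $D=4B^2(1+1/\kappa)/\min_\ell v_\ell$. Choose an integer $J$ so large that
$$g^2\{V(\kappa)^{-2}-e_J\}>1+\frac{y^2}\kappa,\qquad e_J=D\sqrt{\frac{(k+1)\log(2BJ+1)}{2J}}+\frac DJ.\tag{7}$$

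**Algorithm 1.**

*Step 1.* Assign $m_0=\lceil\zeta z_\beta^2\rceil$ clusters to each arm, obtaining means $\bar Y_\ell$. Put $I=[\bar Y_0-B,\bar Y_0+B]$. Let $\mathcal E$ consist of the pairs $(\theta,c)\in\Delta\times\mathbb R$ whose coordinates all lie in $I\cap(\bar Y_0+J^{-1}\mathbb Z)$.

*Step 2.* For $j=1,\dots,J$, let $Q_j$ be the distribution on $\mathcal E$ proportional to
$$\exp\Big\{-D^{-1}\sqrt{8\log|\mathcal E|/J}\,\sum_{i<j}f_i\Big\}.$$
Choose an arm $\ell(j)$ that maximizes the expression in Lemma 4, with moments taken under $Q_j$ and with $\mathbb E_{Q_j}c$ in place of $c$.

Assign $m_1=\lceil g^2z_\beta^2/J\rceil$ clusters to this arm. Let $X_j$ be their mean and $\tilde X_j$ the nearest point of $I$. Define
$$f_j(\theta,c)=\{(\tilde X_j-\theta_{\ell(j)})^2+(\tilde X_j-c)^2/\kappa\}/v_{\ell(j)}.$$

*Step 3.* Reject if $\min_cC(c\mathbf 1)>\chi^2_{k+J,1-\alpha}$, where
$$C(\theta)=\sum_\ell\frac{m_0(\bar Y_\ell-\theta_\ell)^2}{v_\ell}+\sum_{j=1}^J\frac{m_1(X_j-\theta_{\ell(j)})^2}{v_{\ell(j)}}.$$

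**Validity.** Under $\theta$, each standardized error is $N(0,1)$ given the past. Hence $C(\theta)$ has the $\chi^2_{k+J}$ distribution, and the level is at most $\alpha$.

For the type II error, it suffices to show that, for small $\alpha$ and $\beta$, no data admit $c\in\mathbb R$ and $\theta\in\Delta$ with
$$C(c\mathbf 1)\le\chi^2_{k+J,1-\alpha},\qquad C(\theta)\le\chi^2_{k+J,1-\beta}.\tag{8}$$

Suppose that (8) holds. Both quantiles are eventually below $(1+y)^2z_\beta^2$. So $|\bar Y_\ell-c|$ and $|\bar Y_\ell-\theta_\ell|$ are at most $B/3$, and therefore $c$ and all $\theta_\ell$ lie in $I$.

Round these coordinates down to the grid. The range of $\theta$ remains at least one, because $1$ is a multiple of $1/J$. Each $f_j$ changes by at most $D/J$.

On $\mathcal E$ we have $0\le f_j\le D$. For every such sequence of losses, the exponential weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) states that
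$$\sum_j\mathbb E_{Q_j}f_j\le\min_{\mathcal E}\sum_jf_j+D\sqrt{(J/2)\log|\mathcal E|}.$$
Since $(x-u)^2+(x-u')^2/\kappa\ge(u-u')^2/(1+\kappa)$, Lemma 4 gives $\mathbb E_{Q_j}f_j\ge V(\kappa)^{-2}$ whatever the value of $\tilde X_j$. Projection onto $I$ reduces distances to points of $I$. Consequently,
$$C(\theta)+\frac{C(c\mathbf 1)}\kappa\ge m_1\sum_jf_j(\theta,c)\ge g^2z_\beta^2\{V(\kappa)^{-2}-e_J\}.$$
By (8), the left side is at most $(1+y^2/\kappa+o(1))z_\beta^2$. This contradicts (7).

**Number of clusters.** The algorithm uses $(g^2+k\zeta)z_\beta^2+O(1)$ clusters. Taking the infimum over $g$, $\zeta$ and $\kappa$ proves the first assertion.

For the second, note that $V(0)\le R$. The Cauchy–Schwarz inequality gives $V(0)\le\sqrt{2A}$. If $v_s\ge A/2$, it also bounds the objective by $\sqrt{v_sw_s}+\sqrt{(A-v_s)(2-w_s)}$, which increases on $[0,1]$.

Every maximizer defining $V(y)$ has all $w_\ell>0$, because the slope at zero is infinite. For $k\ge3$, some $w_\ell$ then satisfies $w_\ell^2<w_\ell$. Hence $V(y)<\sqrt{1+y}\,V(0)$, and the choice $\kappa=y$ gives $U<(1+y)R$. ∎

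### Proof of Theorem 4.2 and Corollary 4.2.1

**Case 1.** For $k=2$, Lemma 3 gives $G\ge(1+y)R$. Therefore $m_{\rm E}\sim m_{\rm F}\sim m_{\rm MM}$.

If all $v_\ell=v$, concavity of $\sqrt{w+\kappa w^2}$ gives $V(\kappa)^2=v(2k+4\kappa)$. Minimizing over $\kappa$ yields $U=(2y+\sqrt{2k})\sqrt v$. For even $k$, Lemma 3 gives $G\ge U$. This proves Case 1 and the corollary.

**Case 2.** Let $x^*_\ell=y\varepsilon_\ell a_\ell$, with $\varepsilon_\ell=\pm1$, attain (2). Let $\pi^*$ minimize $\Gamma(x^*,\cdot)$. It is interior, since $\Gamma$ is infinite on the boundary of $\Pi$.

By the optimality condition for a maximum of smooth convex functions, there is a probability distribution $q$ on ordered pairs with two properties:

- each pair in its support satisfies $x_i^*-x_j^*+s_{ij}(\pi^*)=G$;
- $\pi^*$ minimizes $L(\pi)=\sum q_{ij}s_{ij}(\pi)$ over $\Pi$.

Call any such $q$ a *multiplier*. Write $s_{ij}=s_{ij}(\pi^*)$ and $\bar s=L(\pi^*)$. Equality of the partial derivatives of $L$ at $\pi^*$ gives
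$$\sum_{(i,j)\ni\ell}\frac{q_{ij}}{s_{ij}}=\bar s\,\frac{\pi_\ell^{*2}}{v_\ell},\qquad\ell\in\mathcal S.\tag{9}$$
The constant $\bar s$ is identified by multiplying by $v_\ell/\pi^*_\ell$ and summing. In particular, every arm belongs to a support pair. So $L$ is strictly convex, and $\pi^*$ is its unique minimizer.

Define vectors $p$ and $u$ by
$$p_\ell=\sum_j(q_{\ell j}-q_{j\ell}),\qquad u_\ell=\varepsilon_\ell\pi^*_\ell/a_\ell.$$
Averaging over $q$ shows that
$$\Gamma(x,\pi)\ge G+p^{\rm T}(x-x^*)+L(\pi)-L(\pi^*).\tag{10}$$

Part I finds a multiplier for which $p$ is not a nonnegative multiple of $u$. Part II uses it to construct data on which no valid procedure with about $G^2z_\beta^2$ clusters can decide.

**Part I.** Suppose, on the contrary, that every multiplier has $p=Cu$ for some $C\ge0$. Fix one multiplier.

A support pair has gap $x_i^*-x_j^*\ge0$, because the reversed pair cannot exceed $G$. If the gap were zero, then $\varepsilon_i=\varepsilon_j$, and transferring the weight of $(i,j)$ to $(j,i)$ would give another multiplier. This transfer lowers $p_i$ and raises $p_j$. That is impossible when both vectors are multiples of $u$, since $u_i$ and $u_j$ have the same sign. So all support gaps are positive.

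The mean gap is $p^{\rm T}x^*=Cy$, so $C>0$. Since $\sum p_\ell=0$, both signs occur in $\varepsilon$.

Let $i$ and $j$ now be arms with the largest and smallest coordinates of $x^*$. Every gap is at most $y(a_i+a_j)$, so $C\le a_i+a_j$. Every support pair $(i',j')$ also satisfies
$$s_{i'j'}\ge G-y(a_i+a_j)\ge s_{ij}.$$
In particular, $\bar s\ge s_{ij}$.

Arm $i$ occurs only as the first member of support pairs, so their total weight is $p_i=C\pi_i^*/a_i$. By (9),
$$v_i/\pi_i^*\ge a_i\,\bar s\,s_{ij}/C.$$
The corresponding inequality holds for $j$, which occurs only as a second member. Adding the two gives $s_{ij}^2\ge(a_i+a_j)\bar s\,s_{ij}/C$. Hence $C\ge a_i+a_j$.

Thus $C=a_i+a_j$, and every support pair has the largest possible gap. Since the support covers all arms, $a_\ell=a_i$ whenever $\varepsilon_\ell=1$, and $a_\ell=a_j$ whenever $\varepsilon_\ell=-1$. Moreover, $s_{i'j'}=\bar s$ on the support.

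Equation (9) now gives $|p_\ell|=C^2/\bar s^2$ for every $\ell$. The positive entries of $p$ sum to $1$ and the negative entries to $-1$. Each sign therefore occurs $h=\bar s^2/C^2$ times. So $k=2h$ and
$$G=Cy+\bar s=(a_i+a_j)(y+\sqrt h).$$

Since we are in Case 2, $h\ge2$ and $a_i\ne a_j$. Exchange one arm between the two sign groups, and call the new groups $P$ and $N$. Lemma 3 and strict concavity of the square root give
$$G\ge(y+\sqrt h)\big(\sqrt{A_P/h}+\sqrt{A_N/h}\big)>(y+\sqrt h)(a_i+a_j),$$
a contradiction.

**Part II.** Take the multiplier supplied by Part I. A small positive multiple $d$ of $p/|p|-u/|u|$ satisfies
$$p^{\rm T}d>0,\qquad u^{\rm T}d<0,\qquad|d_\ell|\le ya_\ell\ \text{ for all }\ell.$$

Let $\Pi_\zeta=\{\pi\in\Pi:\pi_\ell\le\pi^*_\ell+\zeta\text{ for all }\ell\}$. These compact sets shrink to $\pi^*$ as $\zeta\downarrow0$. Fix $\zeta\in(0,1)$ and $\gamma>0$ such that
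$$\sum_\ell\pi_\ell\varepsilon_\ell d_\ell/a_\ell\le-\gamma\ \text{ on }\Pi_{2\zeta},\qquad L(\pi)\ge L(\pi^*)+\gamma\ \text{ outside }\Pi_\zeta.$$

Suppose that $\liminf m_{\rm F}/m_{\rm E}=1$. Along a subsequence there are valid procedures using exactly $m\sim G^2z_\beta^2$ clusters, after adding unused clusters if necessary.

Fix a small $e\in(0,\zeta)$. Generate responses with mean vector $(x^*+ed)/G$ until some arm $\ell$ has received more than $(\pi_\ell^*+\zeta)m$ clusters. From then on, use the mean vector $(1-e/\zeta)x^*/G$. Let $\hat\pi$ be the final allocation proportions.

*Distance to the alternative.* If $\hat\pi\in\Pi_\zeta$, the means never change. By (10) and Lemma 2, some bounded $\theta\in\Delta$ has
$$\|\mu-\theta\|\le\frac{\sqrt m}{G+e\,p^{\rm T}d}.$$
Otherwise, $\Gamma(x^*,\hat\pi)\ge G+\gamma$. Lemma 2 and the triangle inequality then give a bounded $\theta\in\Delta$ with
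$$\|\mu-\theta\|\le\sqrt m\Big(\frac1{G+\gamma}+\frac{ey}{\zeta G}\Big).$$

*Distance to the null.* The change of means does not increase the absolute mean of any arm. Hence, if $\hat\pi\in\Pi_{2\zeta}$,
$$\frac{G^2\|\mu-0\|^2}m\le\sum_\ell\hat\pi_\ell\frac{(x^*_\ell+ed_\ell)^2}{v_\ell}\le y^2-2ey\gamma+e^2y^2.$$
Otherwise, at least $\zeta m-1$ clusters follow the change, and
$$\frac{G^2\|\mu-0\|^2}m\le y^2\{(1-\zeta)(1+e)^2+\zeta(1-e/\zeta)^2\}+O(1/m).$$
The expression in braces equals $1-2\zeta e+O(e^2)$.

The constants $\zeta$ and $\gamma$ do not depend on $e$. For sufficiently small fixed $e$, there is therefore $\lambda<1$ such that, eventually, every sample path has $\|\mu-0\|\le\lambda z_\alpha$ and $\|\mu-\theta\|\le\lambda z_\beta$ for some $\theta$ in a fixed bounded subset of $\Delta$. The event in Lemma 1 then has probability one, which contradicts that lemma. ∎
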